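# First Hitting Diffusion Models Are Stable in Law and Chaotic in Path

Claude

*Autonomous unpublished manuscript*

## Abstract

First hitting diffusion models (FHDM) generate binary data by running a diffusion in the cube $[0,1]^d$ and freezing each coordinate when it reaches $0$ or $1$. We determine how the number of sampling steps depends on $d$. For drifts given by smooth networks with bounded spectral norms, a number of Euler steps *independent of $d$* reproduces the output law to any per-coordinate accuracy. Moreover, for any data distribution, the training loss per coordinate controls the Wasserstein error per coordinate. Both facts follow from a dimension-free tensorization of entropy for interacting diffusions, which requires no weak-interaction condition. Trajectories behave very differently. Recovering all but a small fraction of the sample produced by a given Brownian path takes $d^{5/2+o(1)}$ steps in the worst case, and no solver that reads the noise on a uniform grid does better. Without absorption, both tasks take $O(1)$ steps.

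## 1 Introduction

Diffusion models are now a common way to generate discrete data. Ye, Wu and Liu [1] proposed to do so by *first hitting*: each coordinate diffuses until it reaches a legal value, and then stays there. They report that about a hundred steps suffice for graphs and for segmentation maps, where the fixed-time models they compare with use thousands.

The error of such a sampler can be measured in two ways: 1) *in law*, by comparing the distribution of the output with the target; and 2) *along a trajectory*, by comparing the discrete and continuous processes driven by the same noise. For a fixed-time diffusion with Lipschitz drift, Gronwall's inequality bounds the second error, and hence the first, with a per-coordinate constant that does not depend on the dimension. The analysis in [1] carries this coupling argument over to random terminal times. It assumes a smooth boundary and a Lipschitz diffusion matrix, and it does not track the dimension. It therefore does not cover Boolean or categorical hitting, where the acceleration was observed.

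In this work, we study Boolean hitting in high dimension and show that the two errors separate.

- **In law, the dimension plays no role.** The path law of the model satisfies approximate tensorization of entropy with constant $2e^{5L^2T}$, where $L$ is a spectral bound on the drift and $T$ is the horizon (Theorem 1). As a result, a dimension-free number of steps and a small loss per coordinate give a small Wasserstein error per coordinate (Theorem 2).
- **Along a trajectory, the cost is $d^{5/2+o(1)}$ steps** (Theorem 3). With polynomially fewer steps, a constant fraction of the output can be wrong, even for a one-layer network with arbitrarily small $L$.

The second result shows that the first cannot be proved by coupling the noise. We instead track the relative entropy lost when one coordinate is hidden. This argument is insensitive to how abruptly a coordinate commits to its value.

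## 2 Main Framework

### 2.1 Boolean Hitting and Its Discretization

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $x,x'\in\{0,1\}^d$, let $\mathrm{Ham}(x,x')$ be the *fraction* of coordinates in which they differ. Let $\mathcal W(\mu,\mu')$ be the minimum of $\mathbb E\,\mathrm{Ham}$ over couplings of $\mu$ and $\mu'$. We also apply $\mathcal W$ to random variables, meaning their laws.

Fix a horizon $T\ge1$ and a drift $b_t:[0,1]^d\to\mathbb R^d$. We write the Boolean hitting model of [1] in terms of a free process $Y$ that keeps moving after absorption:

$$
dY_t=b_t(Z_t)\,dt+dW_t,\qquad Y_0=(\tfrac12,\dots,\tfrac12),\qquad Z_{t,i}=Y_{t\wedge\tau_i,\,i}. \tag{1}
$$

Here $\tau_i$ is the first time that $Y_i$ hits $\{0,1\}$. The output is $X_i=\mathbf 1\{Z_{T,i}>1/2\}$.

> **Algorithm 1 (the Euler sampler of [1]).** Take a step size $\Delta=T/N\le 1/2$ and start from $\bar Y_0=\bar Z_0=Y_0$. At each grid time $r<T$, set
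> $$\bar Y_{r+\Delta}=\bar Y_r+\Delta\, b_r(\bar Z_r)+W_{r+\Delta}-W_r .$$
> Let $\bar Z_i$ follow $\bar Y_i$ until the first grid time $\bar\tau_i$ at which $\bar Y_i\notin(0,1)$. From then on, hold $\bar Z_i$ at the nearest endpoint. Return $\bar X_i=\mathbf 1\{\bar Z_{T,i}>1/2\}$.

Let $\lfloor t\rfloor$ be the last grid time at or before $t$. Between grid times, we set $\bar Z_t=\bar Z_{\lfloor t\rfloor}$ and $d\bar Y_t=b_{\lfloor t\rfloor}(\bar Z_t)dt+dW_t$.

**Regularity of the drift.** Write $z^{i\leftarrow a}$ for $z$ with its $i$-th coordinate replaced by $a$. We call $F:[0,1]^d\to\mathbb R^m$ *$L$-secant Lipschitz* if, for all $z,z'$, the matrix with columns

$$
\frac{F(z^{i\leftarrow z_i'})-F(z)}{z_i'-z_i},\qquad i=1,\dots,d,
$$

has operator norm at most $L$. A column is zero when $z_i'=z_i$. Letting $z'\to z$ shows that such an $F$ is $L$-Lipschitz.

**Assumption 1.** Each $b_t$ is $L$-secant Lipschitz. Each coordinate of $b$ is bounded by $L$ and is $L$-Lipschitz in $t$.

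The secant condition can be checked from the weights of a network.

**Proposition 1.** *Let $F$ be $L$-secant Lipschitz. Then $AF+a$ is $\|A\|L$-secant Lipschitz. If $|\psi'|\le1$ and $\psi'$ is $1$-Lipschitz, then $\psi(F)$, applied entrywise, is $(L+L^2/2)$-secant Lipschitz.*

Constants add under sums. Hence feed-forward, convolutional and residual networks with smooth activations have a secant constant that depends on their depth and spectral norms, but not on $d$ or their width. Dense weights of size $d^{-1/2}$ are allowed.

### 2.2 Diffusion Process Tools: Tensorization of Entropy

Our main tool applies beyond (1). Let $Y=(Y_1,\dots,Y_d)$ have blocks $Y_i$ with values in $\mathbb R^q$ and a deterministic starting point. Let $P$ be the law on $[0,T]$ of

$$
dY_t=\beta_t(Y)\,dt+dW_t,
$$

where $\beta$ is a bounded, progressively measurable function of the path. Assume that for all $t$, all paths $y,y'$ and all $c\in\mathbb R^d$,

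$$
\Big|\sum_{i}c_i\big(\beta_t(y^{i\leftarrow y_i'})-\beta_t(y)\big)\Big|\le L|c|. \tag{2}
$$

**Example 1 (Boolean hitting and its sampler).** Let $\beta_t=b_t(z_t)$, where $z_{t,i}\in[0,1]$ is any function of the past of $y_i$. Assumption 1 implies (2), however discontinuous this function is. The same holds with $b_{\lfloor t\rfloor}$ in place of $b_t$. This covers both (1) and Algorithm 1.

**Example 2 (Categorical hitting).** In the categorical scheme of [1], the state of pixel $i$ solves a fixed equation driven by $Y_i$, so it is again a function of the past of $Y_i$. The singular baseline drift is part of this function, and (2) constrains only the learned network.

**Theorem 1.** *Assume (2) and put $\kappa=2e^{5L^2T}$. For every law $\nu$ with $\mathrm{KL}(\nu\,\|\,P)<\infty$,*

$$
\mathrm{KL}(\nu\,\|\,P)\le\kappa\sum_{i=1}^d\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid Y_{-i})\,\big\|\,P(\cdot\mid Y_{-i})\big),
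$$

*where $Y_{-i}$ denotes the paths of all blocks other than $i$.*

Product measures satisfy this inequality with $\kappa=1$. Theorem 1 extends it to every $L$ and $T$, with a constant free of $d$ and $q$.

**Corollary 1.** *Assume (2). Let each $X_i\in\{0,1\}$ be a function of $Y_i$, and let $\nu_X,P_X$ be the laws of $X$. Then $P_X$ satisfies the inequality of Theorem 1 with the same $\kappa$, and*

$$
\mathcal W(\nu_X,P_X)\le e^{5L^2T/2}\sqrt{\mathrm{KL}(\nu\,\|\,P)/d}. \tag{3}
$$

### 2.3 Discretization Error in Law

Let $\pi$ be any distribution on $\{0,1\}^d$. FHDM is trained to match the $h$-transform $\mathbb Q^\pi$ of driftless Boolean hitting. This process exits with law $\pi$. Its drift on unabsorbed coordinates is $\nabla\log h$, where

$$
h(z)=2^d\sum_x\pi(x)\prod_i\big(x_iz_i+(1-x_i)(1-z_i)\big).
$$

The excess training loss on $[0,T]$ is

$$
\mathcal E=\frac12\,\mathbb E_{\mathbb Q^\pi}\int_0^T\sum_i\mathbf 1\{t<\tau_i\}\big(b_{t,i}(Z_t)-\partial_i\log h(Z_t)\big)^2dt .
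$$

**Theorem 2.** *Under Assumption 1, put $r_\Delta=(\Delta\log(1/\Delta))^{1/4}$. There is a constant $C$, depending only on $L$, such that*

$$
\mathcal W(\bar X,X)\le C\,Te^{5L^2T/2}\,r_\Delta, \tag{4}
$$

*and, for every data distribution $\pi$,*

$$
\mathcal W(\bar X,\pi)\le e^{5L^2T/2}\Big(\sqrt{2\mathcal E/d}+C\,T\,r_\Delta\Big)+2e^{-4T}. \tag{5}
$$

To reach a small error $\varepsilon$ in (5), take $T=\frac14\log(6/\varepsilon)$. Then $\tilde O(\varepsilon^{-4-5L^2/2})$ steps and a loss of $c\,\varepsilon^{2+5L^2/4}$ *per coordinate* suffice in every dimension. The total loss may thus grow linearly in $d$, a regime in which total variation bounds give nothing.

### 2.4 Discretization Error along a Trajectory

We now drive $X$ and $\bar X$ by the same Brownian motion. If absorption is removed, for example by setting $Z_t$ to the projection of $Y_t$ on the cube, Gronwall's inequality gives $\mathbb E|Y_T-\bar Y_T|^2/d=O(\Delta)$. With absorption, there is a sharp polynomial threshold.

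**Theorem 3.** *Fix $L>0$, $T\ge1$ and $\varepsilon\in(0,1/2)$.*

*(i) If $\Delta\le d^{-5/2-\varepsilon}$, then $\mathbb E\,\mathrm{Ham}(X,\bar X)\to0$ as $d\to\infty$, uniformly over drifts satisfying Assumption 1.*

*(ii) There is $c>0$, depending only on $L$, with the following property. For all large $d$, there is a drift satisfying Assumption 1 such that, for every $\Delta\ge d^{-5/2+\varepsilon}$ and every function $\hat X$ of $(W_{j\Delta})_{j\le N}$,*

$$
\mathbb E\,\mathrm{Ham}(X,\hat X)\ge c .
$$

The drift in (ii) is a one-layer network with time-dependent gains. For the same drift, moving *one* coordinate of the starting point by $d^{-3/4+\varepsilon}$ changes a constant fraction of the output in expectation.

**Where the exponent comes from.** The following picture is made rigorous in Appendices A.4 and A.5. Suppose that two trajectories differ by $\delta$ in every coordinate. When one copy of a coordinate is absorbed, the other escapes to height $y$ with probability about $\delta/y$. If $d\delta<1$, the largest of these $d$ excursions has height $d\delta$ and lasts for time $(d\delta)^2$. A dense network spreads its effect over all coordinates, creating a new discrepancy

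$$
\delta'\approx(d\delta)^3/\sqrt d .
$$

This exceeds $\delta$ when $\delta>d^{-5/4}$. A grid resolves boundary crossings only to $\delta\approx\sqrt\Delta$, which gives the threshold $\Delta=d^{-5/2}$. Once $d\delta>1$, the recursion becomes $\delta'\approx\sqrt\delta$, and the discrepancy reaches order one in bounded time.

## 3 Related Work

**First Hitting Models and Their Discretization.** FHDM was introduced in [1], and [2] gives statistical rates for its spherical version. Euler schemes for killed diffusions and exit times are well understood in fixed dimension [3, 4]. Those results concern one exit from a domain. Here there are $d$ interacting exits, and the question is how their errors combine.

**Step Complexity of Diffusion Models.** For Gaussian diffusion, arbitrary data and sufficiently accurate scores, $\tilde\Theta(\sqrt d)$ evaluations are necessary and sufficient [5, 6, 7]. The lower bound also holds for per-coordinate Wasserstein error [5], so a dimension-free count in that setting needs regularity. Under regularity, Wasserstein bounds are usually proved by pathwise stability; see, e.g., [8, 9]. Guarantees for discrete-state diffusions are given in [10]. We know of no earlier dimension-free guarantee for hitting models under a spectral condition.

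**Concentration and Chaos.** Transport inequalities for Lipschitz diffusions were proved by coupling the noise in [11]. Entropy tensorization is known under Dobrushin-type conditions [12], and for Hamiltonians whose discrete Hessian has small operator norm [13]. Condition (2) resembles the latter but needs no smallness. Computing marginal entropies by projecting the drift is the method Lacker [14] used for propagation of chaos. We apply it to the $d$ leave-one-out marginals. The passage from entropy to transport is classical [15, 16].

The law $\delta\mapsto\sqrt\delta$ is familiar in the physics of binary neural networks [17]. Lower bounds by resampling the noise between grid points appear in [18]. The cubic regime that determines our exponent comes from Brownian excursions at an absorbing boundary.

## 4 Conclusion

Boolean hitting can be sampled in law with a dimension-free number of steps, although following its trajectories takes $d^{5/2+o(1)}$ steps in the worst case. Freezing coordinates preserves the statistical stability of fixed-time diffusion, but it can destroy the stability of the map from noise to sample.

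The results have limits. We do not know whether Theorem 2 holds for all bounded Lipschitz drifts, and we do not claim that its rate in $\Delta$ is optimal. By (3), a model with bounded $L^2T$ has a concentrated output, so strongly multimodal data require conditioning or a larger $L^2T$. Theorem 3(ii) uses a constructed drift and does not cover solvers that refine the noise adaptively.

## A Appendix

### A.1 Proof of Proposition 1

The affine case is immediate. Let $D$ be the secant matrix of $F$ at $(z,z')$. By Taylor's formula, the secant matrix of $\psi(F)$ is $\mathrm{diag}(\psi'(F(z)))D+R$, where

$$|R_{ki}|\le\tfrac12D_{ki}^2|z_i'-z_i|\le\tfrac12D_{ki}^2.$$

All row and column sums of $(D_{ki}^2)$ are at most $L^2$. Schur's test gives $\|R\|\le L^2/2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

We use two standard facts.

- *Entropy formula* [19]. Let $P$ have unit noise and bounded drift $\beta$. If $\mathrm{KL}(\nu\|P)<\infty$, then under $\nu$ the path has an adapted drift $\beta+u$, and the relative entropy on $[0,t]$ equals $\frac12\mathbb E_\nu\int_0^t|u_s|^2ds$. Conversely, a law with the same starting point, unit noise and drift $\beta+u$ has relative entropy at most this quantity.
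- *Innovation theorem* [20, Ch. 7]. A subset of the coordinates is, in its own filtration, a process with unit noise. Its drift is the conditional expectation of its original drift.

**Proof of Theorem 1.** Let $H(t)$ be the relative entropy of $\nu$ with respect to $P$ on $[0,t]$. Let $H_i(t)$ be the same quantity for the marginal of $Y_{-i}$. Write $\nu_t^i$ and $P_t^i$ for the conditional laws of $Y_i|_{[0,t]}$ given $Y_{-i}|_{[0,t]}$, and $\mathbb E^i_\nu,\mathbb E^i_P$ for their expectations. By the chain rule,

$$
S(t):=\sum_i\big(H(t)-H_i(t)\big)=\sum_i\mathbb E_\nu\mathrm{KL}(\nu_t^i\|P_t^i).
$$

Put $\theta_i=\mathrm{TV}(\nu_t^i,P_t^i)$. Pinsker's inequality gives $\mathbb E_\nu|\theta|^2\le S(t)/2$.

Let $\tilde a_i=\mathbb E^i_\nu\beta_t-\mathbb E^i_P\beta_t$, and let $a_i$ be $\tilde a_i$ with its $i$-th block set to zero. By the two facts above, $H$ and $H_i$ are absolutely continuous, and for almost every $t$,

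$$
2H'=\mathbb E_\nu|u|^2,\qquad 2H_i'=\mathbb E_\nu\big|(\mathbb E_\nu^iu+a_i)_{-i}\big|^2 .
$$

The vector $a_i$ depends only on the past of $Y_{-i}$. Expanding the square and using Jensen's inequality gives

$$
2(H'-H_i')\ge\mathbb E_\nu\big[\,|u_i|^2-2\langle u,a_i\rangle-|a_i|^2\big]. \tag{6}
$$

We next bound $\sum_ia_i$. Write $\nu^i_t-P^i_t=\theta_i(\rho_i^+-\rho_i^-)$ with probability measures $\rho_i^\pm$. Given $Y$, draw paths $y_i^\pm\sim\rho_i^\pm$, and let $\mathbb E'$ average over them. Then

$$
\tilde a_i=\theta_i\,\mathbb E'\big[\beta_t(Y^{i\leftarrow y_i^+})-\beta_t(Y^{i\leftarrow y_i^-})\big].
$$

Condition (2) with one nonzero coefficient gives $|\tilde a_i|\le L\theta_i$. Adding and subtracting $\beta_t(Y)$, and applying (2) twice with $c=\theta$, gives $|\sum_i\tilde a_i|\le2L|\theta|$. The removed blocks $\tilde a_i-a_i$ are orthogonal, so their sum has norm at most $L|\theta|$. Hence

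$$
\Big|\sum_ia_i\Big|\le3L|\theta|,\qquad\sum_i|a_i|^2\le L^2|\theta|^2 .
$$

Summing (6) over $i$,

$$
2S'\ge\mathbb E_\nu\big[|u|^2-6L|u||\theta|-L^2|\theta|^2\big]\ge\mathbb E_\nu\big[\tfrac12|u|^2-19L^2|\theta|^2\big]\ge H'-10L^2S .
$$

Since $H'\ge0$, we get $(e^{5L^2t}S)'\ge H'/2$. Integrating from $S(0)=H(0)=0$ gives $H(T)\le2e^{5L^2T}S(T)$. ∎

**Proof of Corollary 1.** In functional form, Theorem 1 reads

$$\mathrm{Ent}_P(F)\le\kappa\sum_i\mathbb E_P\,\mathrm{Ent}(F\mid Y_{-i}).$$

By Jensen's inequality, each term can only increase when $Y_{-i}$ is replaced by its function $X_{-i}$. Taking $F$ to be a function of $X$ proves the first claim.

Now let $f(X)$ change by at most $1$ when one coordinate changes. Hoeffding's lemma in entropy form [16, Ch. 6] states that $\mathrm{Ent}(e^{\lambda g})\le\frac{\lambda^2}8\mathbb Ee^{\lambda g}$ when $g$ lies in an interval of length $1$. Applying it conditionally gives $\mathrm{Ent}_P(e^{\lambda f})\le\frac{\kappa d\lambda^2}8\mathbb E_Pe^{\lambda f}$. Equivalently, $\lambda^{-1}\log\mathbb E_Pe^{\lambda f}$ has derivative at most $\kappa d/8$. Therefore

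$$\log\mathbb E_Pe^{\lambda(f-\mathbb E_Pf)}\le\kappa d\lambda^2/8.$$

The variational formula for relative entropy, optimized over $\lambda$, gives $\mathbb E_\nu f-\mathbb E_Pf\le\sqrt{\kappa d\,\mathrm{KL}(\nu\|P)/2}$. Kantorovich duality yields (3). ∎

### A.3 Proof of Theorem 2

Constants $c,C$ depend only on $L$ unless stated otherwise. Put $\omega=C_0\sqrt{\Delta\log(1/\Delta)}$. Call a scalar path *regular* if it oscillates by less than $\omega$ on every interval of length $\Delta$.

We choose $C_0$ so large that a Brownian motion with drift bounded by $L$ meets this requirement on $[0,T]$, even with $\omega/2$ in place of $\omega$, except with probability $CT\Delta$. This is possible by the reflection principle and a union bound.

**Lemma 1.** *Let $\xi_t=a+W_t+Lt$, with $a>0$, be stopped at its first zero $\zeta$. Then $\xi$ is a nonnegative submartingale, and*

$$
\Pr(\zeta>s)\le a(s^{-1/2}+2L),\qquad\mathbb E\xi_T\le CTa .
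$$

*Proof.* With $\Phi$ the normal distribution function,

$$
\Pr(\zeta>s)=\Phi\Big(\frac{Ls+a}{\sqrt s}\Big)-e^{-2aL}\,\Phi\Big(\frac{Ls-a}{\sqrt s}\Big)\le\frac a{\sqrt s}+2aL .
$$

The second bound follows from $\mathbb E\xi_T=a+L\int_0^T\Pr(\zeta>s)\,ds$. ∎

Regard $Z$ and $\bar Z$ as two functions of one free path $Y$. The first stops at the true exit time, and the second at the first grid time outside $(0,1)$. Let $\bar P$ be the law of the free Euler process. Its drift is $b_{\lfloor t\rfloor}(\bar Z_t)$, so it satisfies (2).

For (4), let $\nu$ be the law of (1), and put $\mathcal E=0$ below. For (5), let $\nu$ be the law under which $Z\sim\mathbb Q^\pi$ and each $Y_i$ continues with drift $b_{t,i}(Z_t)$ after $\tau_i$.

Under $\mathbb Q^\pi$, the path $Z_i$ is a mixture of two stopped Brownian motions from $1/2$, conditioned to exit at $0$ and at $1$. Its law therefore has density at most $2$ with respect to stopped Brownian motion. By symmetry, $\tau_i$ has its unconditioned law, so

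$$\Pr(\tau_i>T)\le\tfrac4\pi e^{-\pi^2T/2}\le2e^{-4T}.$$

For both choices of $\nu$, each $Y_i$ is regular except with probability $CT\Delta$.

Fix $i$ and a grid time $r$. If $r<\tau_i$, then $\bar Z_{r,i}=Z_{r,i}$. Otherwise, suppose by symmetry that the exit is at $0$. Start the process of Lemma 1 at time $\tau_i$, with $a=\omega$ and the noise of $Y_i$. It dominates $Y_i+\omega$ until time $\tau_i+\zeta$.

At that time $Y_i\le-\omega$, so a regular path is already negative at the preceding grid point. On a regular path we thus have $r\wedge\bar\tau_i\le\tau_i+\zeta$ and $0\le\bar Z_{r,i}\le\xi_{(r\wedge\bar\tau_i)-\tau_i}$. Optional stopping, together with regularity between grid points, gives

$$
\mathbb E_\nu|Z_{t,i}-\bar Z_{t,i}|\le CT\omega\qquad(t\le T). \tag{7}
$$

Both variables lie in $[0,1]$, so the same bound holds for the squared difference. By the entropy formula and Assumption 1,

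$$
\mathrm{KL}(\nu\|\bar P)\le2\mathcal E+\mathbb E_\nu\int_0^T|b_t(Z_t)-b_{\lfloor t\rfloor}(\bar Z_t)|^2dt\le2\mathcal E+CT^2\omega d .
$$

By (3), the laws of $\bar X$ under $\nu$ and under $\bar P$ are within $e^{5L^2T/2}(\sqrt{2\mathcal E/d}+CT\sqrt\omega)$ of each other.

Under $\nu$, the event $\bar X_i\ne X_i$ forces $\tau_i\le T$ and $|Z_{T,i}-\bar Z_{T,i}|\ge1/2$. By (7), it has probability at most $CT\omega$. This proves (4). For (5), note in addition that $X_i$ equals the exit value unless $\tau_i>T$, and that the exit point has law $\pi$. ∎

### A.4 Proof of Theorem 3(i)

Here constants may also depend on $T$. Drive $Y$ and $\bar Y$ by the same noise. All their coordinates are regular except with probability $Cd\Delta=o(1)$. Put

$$
e=Y-\bar Y,\qquad R(t)=\int_0^t|\dot e_s|\,ds,\qquad R_0=d^{-3/4-\varepsilon/3},\qquad y=d^{-1/4-\varepsilon/6}.
$$

Let $\rho$ be the minimum of $T$ and the first time $R=R_0$. Define

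$$\sigma_i=\tau_i\wedge\bar\tau_i,\qquad I=\{i:\sigma_i\le\rho\},\qquad a_i=|e_{\sigma_i,i}|+\omega.$$

Since $\omega\le d^{-5/4-\varepsilon/2+o(1)}$, for large $d$ we have

$$
\sum_{i\in I}a_i\le\int_0^\rho\sum_i|\dot e_{s,i}|\,ds+d\omega\le2\sqrt d\,R_0 . \tag{8}
$$

Fix $i\in I$, and suppose by symmetry that the exit at $\sigma_i$ is through $0$. At that time, both $Y_i$ and $\bar Y_i$ are at most $a_i-\omega$. Start the process $\xi^i$ of Lemma 1 from $a_i$, with the noise of coordinate $i$ after $\sigma_i$. Both free paths stay below $\xi^i-\omega$ until $\xi^i$ vanishes.

Call $\xi^i$ *short* if it vanishes within time $y^2$ and stays below $y$. Given the past at $\sigma_i$, Lemma 1 and the maximal inequality show that this fails with probability at most $Ca_i/y$. The event $\{i\in I\}$ is determined by that past. Hence (8) gives

$$
\Pr(\text{some }\xi^i,\ i\in I,\text{ is not short})\le C\sqrt d\,R_0/y=Cd^{-\varepsilon/6}.
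$$

In the same way, the total area $V=\sum_{i\in I}\int_0^{y^2}\xi^i_s\,ds$ satisfies

$$
\mathbb EV\le C\sqrt d\,R_0\,y^2=Cd^{-\varepsilon/3}R_0 .
$$

Suppose that all paths are regular and all these excursions are short. For $t<\sigma_i$, we have $|Z_{t,i}-\bar Z_{t,i}|\le|e_{t,i}|+\omega$. For $\sigma_i\le t\le\rho$, both $Z_{t,i}$ and $\bar Z_{t,i}$ lie in $[0,\xi^i_{t-\sigma_i}]$. Indeed, neither reaches $1$, and by regularity both are absorbed at $0$ by the time $\xi^i$ vanishes.

Since $|\dot e_t|\le L|Z_t-\bar Z_t|+L\sqrt d\,\Delta$, for $t\le\rho$ we obtain

$$
R(t)\le L\int_0^tR(s)\,ds+C\sqrt d\,\omega+LV .
$$

Gronwall's inequality gives $R(\rho)\le C(\sqrt d\,\omega+V)$. By Markov's inequality, this is less than $R_0$ with probability $1-o(1)$. On that event $\rho=T$, and

$$\max_i|Z_{T,i}-\bar Z_{T,i}|\le R_0+\omega+y=o(1).$$

A disagreement $X_i\ne\bar X_i$ then requires $|Y_{T,i}-1/2|=o(1)$. By the two facts in A.2, the law of $Y_i$ has relative entropy at most $L^2T/2$ with respect to Brownian motion. Events of vanishing Brownian probability therefore have vanishing probability under this law, uniformly in $i$. ∎

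### A.5 Proof of Theorem 3(ii)

We may assume $L\le1$. We build a cascade of layers, each of which amplifies the discrepancy in the previous one, and then show that the grid leaves enough uncertainty to start it.

**The drift.** Kashin's theorem [21] gives $c_0>0$ such that for every $m$ there is a linear isometry $U:\mathbb R^m\to\mathbb R^{2m}$ with $\sum_j|(Uw)_j|\ge c_0\sqrt m\,|w|$ for all $w$. Entries smaller than $c_0|w|/(4\sqrt m)$ contribute at most half of this lower bound. By Cauchy–Schwarz,

$$
\#\big\{j:|(Uw)_j|\ge c_0|w|/(4\sqrt m)\big\}\ge c_0^2m/4 . \tag{9}
$$

Let $K=\lceil2\log_2\log d\rceil$. Choose disjoint sets of coordinates $B_K,\dots,B_0$, called layers, of sizes $m_k=2^{K-k}\lfloor d/2^{K+1}\rfloor\ge2^{-k-2}d$. Let $U_k$ be a Kashin isometry from $\mathbb R^{B_k}$ to $\mathbb R^{B_{k-1}}$.

Fix a small $\eta\le1/16$ such that scalar Brownian motion satisfies $\Pr(\sup_{t\le2\eta}|W_t|>1/8)\le c_0^2/64$. Starting from time $0$, lay out consecutive windows $I_K,\dots,I_1$ of lengths $h_k=\eta/k^2$. They end before time $2\eta$. Let $\alpha_k(t)$ be the distance from $t$ to the complement of $I_k$.

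Take $\psi$ as in Proposition 1, equal to the identity on $[-1,1]$ and bounded by $2$. For a large constant $M$, set

$$
b_t(z)_{B_{k-1}}=\frac L{10}\,\alpha_k(t)\,\psi\Big(\frac{U_k(z_{B_k}-\frac12)}{Mk}\Big),\qquad k=1,\dots,K .
$$

All other coordinates have zero drift. Only one layer has nonzero drift at a time, so Assumption 1 follows from Proposition 1. We will use repeatedly that $e^{CK^2}=d^{o(1)}$.

Consider two solutions $Z,Z'$ with outputs $X,X'$. Outside $B_K$, they share the starting value $1/2$ and the noise, and this noise is independent of both paths in $B_K$. Put

$$
w^k=\int_{I_k}\alpha_k(t)\,(Z_t'-Z_t)_{B_k}\,dt .
$$

**Lemma 2 (Excursions).** *Let $y\le1/4$. A Brownian motion started at $v\in(0,1)$ and absorbed at $\{0,1\}$ stays above $y/2$ throughout $[y^2,2y^2]$ with probability at least $c\min(v/y,1)$.*

*Proof.* By monotonicity, assume $v\le y$. By reflection, the free motion stays positive and exceeds $y$ at time $y^2$ with probability $\Pr(|W_{y^2}-y|<v)\ge cv/y$. It then drops by less than $y/2$ over the next $y^2$ units of time with constant probability. Absorption at $1$ only helps. ∎

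**Lemma 3 (Cascade).** *Suppose that $|w^K|\ge d^{-3/4+\varepsilon}$ with probability $1-o(1)$. Then $\mathbb E\,\mathrm{Ham}(X,X')\ge c$ for large $d$, where $c>0$ depends only on $L$.*

*Proof.* For $k<K$, call layer $k$ *$\delta$-perturbed* if, at the end of $I_{k+1}$, at least $c_1m_k$ of its coordinates have both copies in $[1/4,3/4]$ and at distance at least $\delta$. Here $c_1=c_0^2/16$.

*Step 1: spreading.* Discard the coordinates of $B_{k-1}$ whose noise exceeds $1/8$ in absolute value before time $2\eta$. By Chernoff's bound, there are at most $c_0^2m_k/16$ of them, except with probability $e^{-cm_k}$.

Also discard those for which the argument of $\psi$ leaves $[-1,1]$ before time $2\eta$ in either copy. Since $U_k$ is an isometry and the drift is bounded, Doob's inequality gives

$$
\mathbb E\sum_j\sup_{t\le2\eta}\big(U_k(Z_{t,B_k}-\tfrac12)\big)_j^2\le Cm_k,
$$

and likewise for $Z'$. For large $M$, Markov's inequality shows that this removes at most $c_0^2m_k/16$ further coordinates, except with probability $1/(10k^2)$.

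Each remaining coordinate $j$ stays in $[1/4,3/4]$ in both copies. At the end of $I_k$, its discrepancy is exactly $\frac L{10Mk}(U_kw^k)_j$. By (9),

$$
\text{layer }k-1\text{ is }\delta\text{-perturbed with }\delta=c|w^k|/(k\sqrt d). \tag{10}
$$

*Step 2: amplification.* Suppose that layer $k$ is $\delta$-perturbed, where $1\le k<K$. During $I_k$ its coordinates have no drift. Given their states at the start of $I_k$, the pairs of copies evolve independently, and each pair keeps its order.

Consider a perturbed pair, and measure time from the start of $I_k$. With probability at least $e^{-C/h_k}$, the lower copy hits $0$ during $[h_k/4,h_k/2]$ before the upper copy hits $1$. To see this, take the path that is zero until $h_k/4$ and falls linearly to $-1$ at $h_k/2$. Apply the Cameron–Martin formula to the tube of radius $1/8$ around it.

Put $y_k=\sqrt{h_k/8}$. Since $\alpha_k\ge h_k/4$ on the middle half of $I_k$, Lemma 2 gives, for all $y\le y_k$,

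$$
\Pr\big(|w_i^k|\ge h_ky^3/8\big)\ge p_k\min(\delta/y,1),\qquad p_k=e^{-Ck^2}. \tag{11}
$$

Let $n=c_1m_k$ and $\Lambda=np_k\delta/(100k^2)$. For large $d$ we have $np_k\ge100k^2$, so $\Lambda\ge\delta$.

- If $\Lambda\le y_k$, take $y=\Lambda$. The expected number of successes in (11) is at least $100k^2$. One success gives $|w^k|\ge h_k\Lambda^3/8$.
- If $\Lambda>y_k$, take $y=y_k$. The expected number of successes is at least $\max(100k^2,np_k\delta)$. Half that many give $|w^k|\ge(h_ky_k^3/8)\sqrt{np_k\delta/2}$.

By Chernoff's bound, except with probability $e^{-12k^2}$,

$$
|w^k|\ge e^{-Ck^2}\min\big\{(d\delta)^3,\sqrt{d\delta}\big\}. \tag{12}
$$

*Step 3: iteration.* For large $d$, all the failure probabilities sum to less than $1/2$. Outside these failures, (10) and (12) show that layer $k$ is $d^{x_k-1}$-perturbed, where the deterministic exponents satisfy

$$
x_{K-1}=-\tfrac14+\tfrac\varepsilon2,\qquad x_{k-1}=\tfrac12+\min\{3x_k,\tfrac12x_k\}-\frac{Ck^2}{\log d}.
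$$

The last term is $o(1)$ uniformly in $k$. The map $x\mapsto\frac12+3x$ triples the distance from $-1/4$. Hence $x_k$ becomes positive after a number of steps $n_\varepsilon$ that depends only on $\varepsilon$, and it then stays positive.

From then on, $\ell_k=(1-x_k)\log d$ satisfies $\ell_{k-1}=\ell_k/2+Ck^2$. Therefore

$$
\ell_0\le2^{-(K-1-n_\varepsilon)}\log d+C\sum_{k\ge1}k^22^{1-k}\le C'
$$

for large $d$, with $C'$ depending only on $L$. So layer $0$ is $e^{-C'}$-perturbed with probability at least $1/2$.

After $I_1$ there is no drift, and a time $s\ge1/2$ remains. Let $g(x)$ be the probability that absorbed Brownian motion from $x$ exceeds $1/2$ at time $s$. Then

$$g(x)=x+\sum_{j\text{ even}}g_je^{-j^2\pi^2s/2}\sin(j\pi x)$$

with $|g_j|\le1$, so $g'\ge1/2$. Order is preserved, so two copies at distance at least $\delta$ give different outputs with probability at least $\delta/2$. Since $m_0\ge d/4$, the lemma follows. ∎

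**Starting the cascade.** Refining the grid only gives $\hat X$ more information. We may thus assume $d^{-5/2+\varepsilon}\le\Delta\le2d^{-5/2+\varepsilon}$. Obtain $W'$ from $W$ by resampling, in the coordinates of $B_K$, the Brownian bridges between grid points. Let $Z'$ be the solution driven by $W'$. Put $h=h_K=d^{-o(1)}$ and $y=d^{-1/4+2\varepsilon/5}$.

Fix a coordinate in $B_K$ and a grid time $r\in[h/4,h/2-\Delta]$. Given the grid values of the noise, let $p$ be the probability that this coordinate is unabsorbed at time $r$ and lies in $J=[\sqrt\Delta,2\sqrt\Delta]$.

By the method of images, the killed Brownian density from $1/2$ at time $r$ is at least $e^{-C/h}x$ for $x\in J$. Hence $\mathbb Ep\ge d^{-o(1)}\Delta$.

If $p>0$ and the free path is regular on $[0,1]$, it stays above $-\omega$ until time $r$ and ends in $J$. The reflection principle therefore gives

$$\Pr(p>0)\le C\omega\sqrt\Delta/h+C\Delta\le d^{o(1)}\Delta.$$

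The two copies are independent given the grid values. By Cauchy–Schwarz, both are unabsorbed and in $J$ at time $r$ with probability

$$
\mathbb Ep^2\ge\frac{(\mathbb Ep)^2}{\Pr(p>0)}\ge d^{-o(1)}\Delta .
$$

Given this event, the next grid value lies in $J$ with constant probability. A bridge between two points of $J$ hits $0$ with probability between $e^{-8}$ and $e^{-2}$. So, with constant probability, the first copy is absorbed at $0$ in this cell while the second survives.

These events are disjoint for different $r$, and there are at least $h/(5\Delta)$ choices of $r$. Their union has probability at least $d^{-o(1)}$. Now apply Lemma 2 to the survivor. With total probability at least $d^{-o(1)}\sqrt\Delta/y$, it contributes at least $hy^3/8$ to its coordinate of $w^K$.

Before the first copy is absorbed, regular copies differ by at most $2\omega=o(y^3)$. Afterwards, the difference is nonnegative. Irregularity has probability at most $C\Delta$, which is negligible here. Thus each coordinate of $B_K$ independently satisfies $|w_i^K|\ge hy^3/16$ with probability at least $d^{-o(1)}\sqrt\Delta/y$.

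The expected number of such coordinates is at least $d^{\varepsilon/10-o(1)}$. With probability $1-o(1)$, therefore,

$$
|w^K|\ge hy^3/16\ge d^{-3/4+\varepsilon}.
$$

Lemma 3 gives $\mathbb E\,\mathrm{Ham}(X,X')\ge c$. The pairs $(X,\hat X)$ and $(X',\hat X)$ have the same law. By the triangle inequality, $\mathbb E\,\mathrm{Ham}(X,\hat X)\ge c/2$. ∎

**Sensitivity to one coordinate.** Finally, use the same noise in both copies, and move one starting coordinate in $B_K$ by $d^{-3/4+\varepsilon}$. With probability $1-o(1)$, neither copy of it is absorbed during $I_K$. Then $|w^K|=d^{-3/4+\varepsilon}h_K^2/4$. Lemma 3 with $\varepsilon/2$ proves the statement following Theorem 3.
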